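# Square-Root Waiting Lists for Sampling with Arbitrary Overlapping Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

A stratified sample of size $k$ from $m$ disjoint strata can be drawn by letting each item accept, reject, or wait-list itself from its own random key, with a waiting list of order $\sqrt{mk}$. We prove that nearly the same holds when the strata overlap arbitrarily, provided that a short random seed is broadcast first. Consider any feasible quotas on $m$ strata of $n$ items, with each item in at most $r$ strata. The uniform distribution on the samples meeting the quotas can be realized with failure rate $\delta$, an expected waiting list of size $O(\sqrt{mk\log(2r)\log(n/\delta)})$, and a seed of entropy $O(m\log^3(n/\delta))$. The quotas may be arbitrarily irregular and arbitrarily unlikely under independent sampling. The result extends to weighted designs defined by any mergeable summary. Both bounds are optimal up to logarithmic factors. They concern the number of deferred decisions and the size of the seed, and we make no claim about running time.

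## 1 Introduction

A sample is easiest to draw, and to analyze, when every item decides by its own coin. Exact requirements rule this out, since independent coins do not even produce a prescribed sample size. Meng (2013) showed that little independence has to be given up. His algorithm ScaSRS compares each item's random key with two thresholds and defers only the items that fall between them. At a fixed failure rate per stratum, it defers $O(\sqrt{mk})$ items when drawing $k$ items from $m$ disjoint strata.

Samples often have to match a population on several attributes at once, such as region, age, and occupation. The strata then overlap. This problem is classical in surveys (Bryant et al., 1960; Deville & Tillé, 2004), and it arises in the selection of citizens' panels (de Azevedo & Gölz, 2026). The principle behind simple random sampling asks that every sample meeting the quotas be equally likely. Crossing the attributes into disjoint cells does not solve the problem: there may be more cells than sampled items, and fixing the cell counts changes the design. We ask how many decisions such a design forces us to defer.

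**Definition 1.** *A threshold scheme consists of a finite random seed $Z$, thresholds $0\le \ell_i(Z)\le h_i(Z)\le1$, keys $V_1,\dots,V_n$, and a random sample $X\subseteq[n]$. The keys are uniform on $(0,1)$, mutually independent, and independent of $Z$. Item $i$ is accepted if $V_i<\ell_i$, rejected if $V_i>h_i$, and otherwise put on the waiting list $W$. The scheme realizes a design $\mu$ with failure rate $\delta$ if $X$ has law exactly $\mu$ and, with probability at least $1-\delta$, contains every accepted item and no rejected item.*

Given the seed, the sample is thus sandwiched between two Poisson samples, and so is every increasing statistic of it. The seed must be limited, since otherwise we could take $Z=X$.

Our main result is that a short seed and a square-root waiting list always suffice. Let $k$ be the expected sample size and let $\Lambda=\log(n/\delta)$.

- For any feasible quotas on $m$ strata, with each item in at most $r$ of them, there is a scheme with $\mathbf E|W|=O(\sqrt{mk\Lambda\log 2r})$ and seed entropy $O(m\Lambda\log^2n)$ (Theorem 5).
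- If the probability of a sample depends only on item weights and on a mergeable summary with at most $e^L$ values, there is a scheme with $\mathbf E|W|=O(\sqrt{kL\Lambda})$ and seed entropy $O(L\Lambda\log n)$ (Theorem 4).
- For small $\delta$ and $k\gg m\log(m/\delta)$, disjoint strata can require a waiting list of size $\Omega(\sqrt{mk\log(m/\delta)})$, even with a seed of entropy $k/10$ (Theorem 6).
- With $r=3$, a seed of entropy $\Omega(m/\log n)$ can be necessary to bring the waiting list below $n/100$ at failure rate $1/100$ (Theorem 7).

Our thresholds depend on the whole design, and the final step uses the design and all the keys. We therefore do not obtain the running time or memory guarantees of ScaSRS. Even deciding whether the quotas are feasible is NP-complete for $r=3$, as it includes three-dimensional matching (Karp, 1972).

Section 2 reviews earlier work. Section 3 constructs the scheme, Section 4 applies it to overlapping strata, and Section 5 proves the lower bounds.

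## 2 Earlier Threshold Schemes

ScaSRS is a seedless scheme built on the random sort of Sunter (1977). Within a stratum the sample consists of the smallest keys, so the analysis reduces to binomial tail bounds. This description is lost when strata overlap.

The best-studied overlapping case comes from random graphs. Take the edges of the complete graph on $N$ vertices as items and the vertices as strata, each with quota $d$. Kim & Vu (2004) conjectured that the thresholds $(1\pm o(1))d/N$ work when $d\gg\log N$. After progress by Dudek et al. (2017), Gao et al. (2020), Klimošová et al. (2023), and others, this was proved by Behague et al. (2025). These works expose the graph gradually and control conditional edge probabilities. They use explicit switchings, in the tradition of McKay (1981), or enumeration formulas for the model at hand. Their conclusions need no seed, which Theorem 7 shows to be impossible for general quotas.

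A second line of work expresses a measure of low complexity as a mixture of measures close to products (Eldan, 2018; Austin, 2019; 2020). Closeness there is in transportation distance, so the coordinates to be corrected may be chosen after seeing the whole sample. In Definition 1 they are chosen by independent coins, and a single wrong decision elsewhere is a failure.

We borrow gradual exposure and double counting from the first line of work, and entropy estimates from the second. The new step is to obtain switchings without constructing any. We resample a small random set of items conditionally on its summary. An entropy bound shows that this can change most items. A concentration inequality then turns this average statement into control of individual conditional probabilities, with very high probability.

## 3 A Threshold Scheme for Every Summary Design

We identify subsets of $[n]$ with binary vectors and write $x_S$ for the restriction of $x$ to $S$. Logarithms are natural. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, with binary versions $H_2$ and $\mathrm{kl}$. The product measure with marginals $\theta_i$ is $P_\theta$. Throughout, $n\ge2$, $0<\delta\le1/2$, and implied constants are absolute.

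**Definition 2.** *Let $a_1,\dots,a_n$ be elements of a commutative monoid. Suppose that the summary $A(x)=\sum_{i\in x}a_i$ takes at most $e^L$ values, where $L\ge1$. A summary design is a distribution*
$$\mu(x)\propto\varphi(A(x))\prod_{i\in x}w_i,\qquad \varphi\ge0,\quad w_i>0.$$
*It is a fiber design if $\varphi$ is the indicator of one value.*

For any set $R$, conditioning on $A(X\cap R)$ and $A(X\setminus R)$ makes the two parts of $X$ independent. Each part then follows a fiber design on its own items.

To save a logarithm in Section 4, we use one more parameter. Let $K\in[L/(2\Lambda),L]$ be such that every random set $S$ with $\mathbf E|S|\le s$ satisfies
$$H(A(S))\le\Phi(s):=\min\{L,\ 6K+6K^{3/4}s^{1/4}\}.\tag{1}$$
The choice $K=L$ is always valid.

### 3.1 Choosing Reference Probabilities

The first part of the seed brings the design close to a product measure in relative entropy. The argument is a variant of conditioning on random coordinates (Montanari, 2008; Raghavendra & Tan, 2012).

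**Lemma 1.** *Let $X$ follow a summary design $\mu$ with $\mathbf E|X|=k$. There is a set $R_0$ with the following property. For $Y_0=(A(X\cap R_0),A(X\setminus R_0))$, there is a vector $\theta=\theta(Y_0)\in[\frac1{2n},1-\frac1{2n}]^n$ such that*
$$\mathbf E\sum_i\theta_i\le k+\tfrac12,\qquad \mathbf E\,\mathrm{KL}(\mu(\cdot\mid Y_0)\,\|\,P_\theta)\le4L+2.$$

*Proof.* Let $R_s$ contain each item independently with probability $s$, and let $G(s)$ be the average of $H(X_{R_s})$ over $R_s$. Then $G'(s)=\sum_i\mathbf E\,H(X_i\mid X_{R_s\setminus i})$ is nonincreasing, and $G(0)=0$. For $R=R_{1/2}$ this gives
$$\mathbf E\sum_{i\notin R}H(X_i\mid X_R)=\tfrac12G'(\tfrac12)\le G(\tfrac12)=\mathbf E\,H(X_{R^c}).$$
For fixed $R$, let $Y$ be the pair of summaries. Conditional independence gives $H(X_i\mid Y)=H(X_i\mid Y,X_R)\le H(X_i\mid X_R)$ for $i\notin R$. Also, $H(X_{R^c}\mid Y)\ge H(X_{R^c})-2L$. Hence
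$$\mathbf E\Big[\sum_{i\notin R}H(X_i\mid Y)-H(X_{R^c}\mid Y)\Big]\le2L.$$
Add the same bound for the other half. For some $R_0$ we obtain $\sum_iH(X_i\mid Y_0)-H(X\mid Y_0)\le4L$. The left side equals $\mathbf E\,\mathrm{KL}(\mu(\cdot\mid Y_0)\|P_p)$, where $p_i=\Pr(X_i=1\mid Y_0)$. Finally, take $\theta_i=(1-1/n)p_i+1/(2n)$ and note that $P_\theta\ge(1-1/n)^nP_p\ge P_p/4$. □

### 3.2 Stabilizing Conditional Probabilities

From here through Theorem 3, $X$ follows a fiber design $\nu$ on a nonempty set $I\subseteq[n]$, and $\theta\in[\frac1{2n},1-\frac1{2n}]^I$ is fixed. Put
$$D=\mathrm{KL}(\nu\|P_\theta),\qquad\kappa=\mathbf E|X|+\sum_i\theta_i,\qquad\lambda=C_0\Lambda,$$
where $C_0$ is a sufficiently large constant.

We need Shearer's inequality and a form of the tail bound for read-$k$ families. We include their short proofs.

**Lemma 2.** *(Chung et al., 1986; Gavinsky et al., 2015) Let $Q$ be a product measure on a finite product space, and let $B$ contain each coordinate independently with probability $\beta>0$.*

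*(a) Every distribution $Q'$ satisfies $\mathbf E_B\mathrm{KL}(Q'_B\|Q_B)\le\beta\,\mathrm{KL}(Q'\|Q)$.*

*(b) If $F(z)=\mathbf E_B\,g(B,z_B)$ with $0\le g\le1$, then $Q(|F-\mathbf E_QF|\ge t)\le2e^{-2t^2/\beta}$ for $t>0$.*

*Proof.* Expand both divergences in (a) by the chain rule. By convexity, the term for $l\in B$ can only increase when we condition on all earlier coordinates instead of only those in $B$. Averaging over $B$ proves (a).

For (b), let $Q'$ be $Q$ conditioned on one of the two tails, of probability $\gamma>0$. Pinsker's inequality and (a) give $t\le\mathbf E_B\|Q'_B-Q_B\|_{\rm TV}\le\sqrt{(\beta/2)\log(1/\gamma)}$. □

**Timers.** Define
$$v_i=\min(\theta_i,1-\theta_i),\qquad c_i(1)=\frac{v_i}{\theta_i},\qquad c_i(0)=\frac{v_i}{1-\theta_i}.$$
Then $v_i\le c_i(\xi)\le1$ and $P_\theta(X_i=\xi)\,c_i(\xi)=v_i$ for $\xi\in\{0,1\}$. Given $X$, draw independent timers $T_i$, uniform on $(0,1/c_i(X_i))$. For $0<u\le1$, let $U_u=\{i:T_i\le u\}$, so that
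$$\Pr(i\in U_u\mid X)=u\,c_i(X_i).$$
We will expose the items with large timers first. Under $P_\theta$, the values in $U_u$ would be fair coins. This choice is what makes the final bound depend on $k$ in place of $n$.

**Resampling.** Let $i\notin S$, and let $z$ be the configuration on $S\cup\{i\}$ that equals $x$ on $S$ and $\xi$ at $i$. Draw $z'$ from the configurations on $S\cup\{i\}$ with $A(z')=A(z)$, with probability proportional to
$$\prod_{l\in S\cup\{i\}}w_l^{z'_l}c_l(z'_l).\tag{2}$$
Let $g_i^\xi(S,x)$ be the probability that $z_i'\ne\xi$. It depends on $x$ only through $x_S$.

For each *level* $j=0,\dots,J$, where $J=\lceil\log_2n\rceil$, put
$$\varepsilon_j=\frac{2^{-j}}{1000},\qquad\alpha_j=\frac{\varepsilon_j^2}{\lambda},\qquad f_{ij}^\xi=\mathbf E\big[g_i^\xi(U_{\alpha_j}\setminus\{i\},X)\mid X\big].$$
Thus $f_{ij}^\xi$ measures how easily a random set at rate $\alpha_j$ compensates for a change in item $i$.

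**A second cut.** Let $R$ be a uniformly random subset of $I$, independent of $(X,T)$, and set
$$Z_0=(R,\ A(X\cap R),\ A(X\setminus R)).$$
Let $R(i)$ be whichever of $R$ and $I\setminus R$ contains $i$. For $2\alpha_j\le u\le1$, form $S$ by keeping each element of $(U_u\cap R(i))\setminus\{i\}$ independently with probability $2\alpha_j/u$. Let $F_{iju}^\xi$ be the average of $g_i^\xi(S,X)$ over this last choice of $S$.

**Lemma 3.** *There are functions $\hat f_{ij}^\xi$ of $Z_0$, with values in $[0,1]$, such that for each $u\in[2\alpha_j,1]$,*
$$\Pr(|f_{ij}^\xi-\hat f_{ij}^\xi|>3\varepsilon_j)\le10e^{-\lambda},\qquad\Pr\big(|F_{iju}^\xi-\hat f_{ij}^\xi|>4\varepsilon_j/\sqrt u\big)\le12e^{-\lambda}.$$

*Proof.* We drop the indices $i,j,\xi$. Given $X$, the indicators of $l\in U_u\cap R(i)$, for $l\ne i$, are independent with means $uc_l(X_l)/2$. Hence $\mathbf E[F_u\mid X]=f$. Lemma 2(b), with $\beta=2\alpha/u$, gives
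$$\Pr(|F_u-f|>\varepsilon/\sqrt u)\le2e^{-\lambda}.\tag{3}$$
Define $F'$ in the same way as $F_1$, using the other half $I\setminus R(i)$. It also satisfies (3) with $u=1$, so $\Pr(|F_1-F'|>2\varepsilon)\le4e^{-\lambda}$.

Given $Z_0$, the variables $F_1$ and $F'$ are independent, since they depend on different halves. Let $\hat f$ be a conditional median of $F'$. Whenever $|F_1-\hat f|>2\varepsilon$, we have $|F_1-F'|>2\varepsilon$ with conditional probability at least $1/2$. Thus $\Pr(|F_1-\hat f|>2\varepsilon)\le8e^{-\lambda}$. Both claims now follow from (3) and the triangle inequality. □

Call item $i$ *free at level $j$* if $\hat f_{ij}^0+\hat f_{ij}^1\ge1/8$. This property is determined by $Z_0$.

Let $\mathcal G_{iu}$ be the $\sigma$-field generated by $Z_0$, the set $U_u\setminus\{i\}$, and the pairs $(X_l,T_l)$ for $l\notin U_u\cup\{i\}$. For a $\sigma$-field $\mathcal F$, define the reweighted conditional probability
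$$q_i(\mathcal F)=\frac{c_i(1)\Pr(X_i=1\mid\mathcal F)}{\mathbf E[c_i(X_i)\mid\mathcal F]},\qquad \bar q_i=q_i(\sigma(Z_0)).$$

**Theorem 1.** *Fix $i$, $j$, $u\in(0,1]$, and $\mathcal F$ with $\sigma(Z_0)\subseteq\mathcal F\subseteq\mathcal G_{iu}$. Outside an event of probability $O(n^2e^{-\lambda})$, if $i$ is free at level $j$, then*
$$|q_i(\mathcal F)-\bar q_i|\le80\varepsilon_j/\sqrt u.$$

*Proof.* If $u<2\alpha_j$, the right side exceeds one. Otherwise, we first prove the identity
$$\mathbf E\big[c_i(0)\mathbf 1_{X_i=0}F_{iju}^0\mid\mathcal G_{iu}\big]=\mathbf E\big[c_i(1)\mathbf 1_{X_i=1}F_{iju}^1\mid\mathcal G_{iu}\big].\tag{4}$$
Condition on $\mathcal G_{iu}$, and multiply the conditional law of $X$ by $c_i(X_i)$. On $U_u\cup\{i\}$, the resulting measure is proportional to $\prod_lw_l^{x_l}c_l(x_l)$, restricted to the configurations consistent with $Z_0$. The law of the set $S$ in the definition of $F_{iju}^\xi$ is determined by $\mathcal G_{iu}$, so it suffices to treat a fixed $S$.

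Group the configurations by their values outside $S\cup\{i\}$ and their summary on $S\cup\{i\}$. Since $S\cup\{i\}\subseteq R(i)$, either all or none of a group is consistent with $Z_0$. In a consistent group, let $M_0$ and $M_1$ be the masses of $x_i=0$ and $x_i=1$. By (2), the group contributes $M_0M_1/(M_0+M_1)$ to each side. This proves (4).

Let $\mathcal B$ be the event that $|F_{iju}^\xi-\hat f_{ij}^\xi|>4\varepsilon_j/\sqrt u$ for some $\xi$. Take the conditional expectation of (4) given $\mathcal F$, and divide by $\mathbf E[c_i(X_i)\mid\mathcal F]\ge v_i$. With $q=q_i(\mathcal F)$, we get
$$|(1-q)\hat f_{ij}^0-q\hat f_{ij}^1|\le\frac{4\varepsilon_j}{\sqrt u}+\frac{\Pr(\mathcal B\mid\mathcal F)}{v_i}.$$
By Lemma 3 and Markov's inequality, the last term exceeds $\varepsilon_j$ with probability at most $24e^{-\lambda}/(v_i\varepsilon_j)=O(n^2e^{-\lambda})$. Outside this event, a free item satisfies
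$$\left|q-\frac{\hat f_{ij}^0}{\hat f_{ij}^0+\hat f_{ij}^1}\right|\le\frac{40\varepsilon_j}{\sqrt u}.$$
Apply this also to $\sigma(Z_0)$ with $u=1$, and add the two bounds. □

### 3.3 Most Items Are Free

An item that cannot be changed by resampling is nearly determined by the summary of the resampled set. A short summary cannot determine many items.

**Lemma 4.** *For each level $j$,*
$$N_j:=\sum_iv_i\Pr(i\text{ is not free at level }j)\le8D+\frac{8\Phi(\alpha_j\kappa)}{\alpha_j}+1.$$

*Proof.* Write $\alpha=\alpha_j$ and $S=U_\alpha$. We can generate $S$ by drawing a set $B$ at rate $\alpha$ and then keeping each $l\in B$ with probability $c_l(X_l)$. By data processing and Lemma 2(a), the law of $(S,X_S)$ under $\nu$ has divergence at most $\alpha D$ from its law under $P_\theta$. Under $P_\theta$, the vector $X_S$ is uniform given $S$. Therefore, under $\nu$,
$$H(X_S\mid S)\ge\mathbf E|S|\log2-\alpha D.$$
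Since $\mathbf E|X\cap S|\le\alpha\kappa$, conditioning further on $A(X\cap S)$ lowers this entropy by at most $\Phi(\alpha\kappa)$. Put $p_i=\Pr(X_i=1\mid S,A(X\cap S))$. Pinsker's inequality and subadditivity of entropy give
$$2\,\mathbf E\sum_{i\in S}(p_i-\tfrac12)^2\le\mathbf E\sum_{i\in S}(\log2-H_2(p_i))\le\alpha D+\Phi(\alpha\kappa).$$

Given $S$ and $A(X\cap S)$, the law of $X_S$ has the weights (2). Thus, for $i\in S$, the number $g_i^{X_i}(S\setminus\{i\},X)$ equals $p_i$ or $1-p_i$. Given $X$, the event $i\in S$ has probability at least $\alpha v_i$ and is independent of $S\setminus\{i\}$. Jensen's inequality yields
$$2\alpha\sum_iv_i\,\mathbf E\big(f_{ij}^{X_i}-\tfrac12\big)^2\le\alpha D+\Phi(\alpha\kappa).$$
By Lemma 3, outside an event of probability $20e^{-\lambda}$, an item that is not free has $f_{ij}^{X_i}\le1/8+6\varepsilon_j<1/4$. Its squared term is then at least $1/16$. The claim follows because $20ne^{-\lambda}\le1$. □

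Call $i$ *regular* if $\bar q_i\in[1/4,3/4]$ and $i$ is free at some level. For such an item, let $\varepsilon(i)$ be the smallest $\varepsilon_j$ at which it is free. Call the other items *exceptional*, and let $W_0$ be the set of exceptional items in $U_1$.

**Theorem 2.** *With $\Gamma=\sqrt{\kappa K\Lambda}+K\Lambda+D$,*
$$\mathbf E\sum_{i\text{ regular}}v_i\varepsilon(i)=O(\Gamma),\qquad\mathbf E|W_0|=O(\min\{\Gamma,\ L\Lambda+D\}).$$

*Proof.* For $1\le j\le J$, an item with $\varepsilon(i)=\varepsilon_{j-1}$ is not free at level $j$. Hence the first expectation is at most
$$\kappa\varepsilon_J+2\sum_{j=1}^J\varepsilon_jN_j,\qquad\text{where }\kappa\varepsilon_J\le1.$$
Let $\varepsilon_*=\sqrt{K\lambda/\kappa}$. Since $N_j\le\kappa$, the terms with $\varepsilon_j\le\varepsilon_*$ sum to $O(\kappa\varepsilon_*)$. For the other terms, we use $\alpha_j\kappa=K(\varepsilon_j/\varepsilon_*)^2$ and (1) to get
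$$\varepsilon_j\frac{\Phi(\alpha_j\kappa)}{\alpha_j}\le12\,\kappa\varepsilon_*\sqrt{\varepsilon_*/\varepsilon_j}.$$
By Lemma 4, these terms sum to $O(\kappa\varepsilon_*+D+1)$. Since $K\Lambda\ge1/2$, the first bound follows.

For the second bound, put $\pi_i=\Pr(X_i=1\mid Z_0)$. For a fixed item, write $\rho_1=\pi_i/\theta_i$ and $\rho_0=(1-\pi_i)/(1-\theta_i)$. Then
$$s_i:=\Pr(i\in U_1\mid Z_0)=v_i(\rho_0+\rho_1),\qquad\bar q_i=\frac{\rho_1}{\rho_0+\rho_1}.$$
We have $\min(\rho_0,\rho_1)\le1$. If $\bar q_i\in[1/4,3/4]$, it follows that $s_i\le4v_i$. Exceptional items of this kind are not free at level $0$, so they contribute at most $4N_0$ to $\mathbf E|W_0|$.

If $\bar q_i\notin[1/4,3/4]$, the inequality $\rho\log\rho-\rho+1\ge(\sqrt\rho-1)^2$ gives
$$\mathrm{kl}(\pi_i\|\theta_i)\ge v_i\big[(\sqrt{\rho_1}-1)^2+(\sqrt{\rho_0}-1)^2\big]\ge\frac{s_i}2\big(\sqrt{\bar q_i}-\sqrt{1-\bar q_i}\big)^2\ge\frac{s_i}{15}.$$
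Moreover, $R$ is independent of $X$, so the mutual information between $X$ and $Z_0$ is at most $2L$. Thus
$$\mathbf E\sum_i\mathrm{kl}(\pi_i\|\theta_i)\le\mathbf E\,\mathrm{KL}(\nu(\cdot\mid Z_0)\|P_\theta)\le D+2L.\tag{5}$$
We conclude that $\mathbf E|W_0|\le4N_0+15(D+2L)$.

Lemma 4 and (1) give both $N_0=O(D+L\Lambda)$ and
$$N_0=O\big(D+K\Lambda+(K\Lambda)^{3/4}\kappa^{1/4}\big)=O(\Gamma).$$
Since $L\le2K\Lambda$, the second bound follows. □

### 3.4 The Algorithm

The seed is $Z=(Z_0,W_0)$. The cut $R$ will be fixed at the end, so it need not be broadcast.

We expose the regular items in rounds $t=0,1,2,\dots$, with $u_t=2^{-t}$. In round $t$, the *answer* of item $i$ is $*$ if $T_i\le u_t$, and $X_i$ otherwise. Algorithm 1 simulates these answers from the keys by subdividing intervals, as in the interval method of Han & Hoshi (1997). All its conditional probabilities refer to the joint law of $(X,T,R)$ defined above.

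**Algorithm 1** Seeded threshold sampling

1. Draw $Z$ from its marginal law. Independently draw the keys $V_i$.
2. Accept, reject, or wait-list each item using these thresholds:
   - for regular $i$, use $\pi_i\pm12000\,v_i\varepsilon(i)$, truncated to $[0,1]$;
   - for $i\in W_0$, use $\ell_i=0$ and $h_i=1$;
   - for any other $i$, use $\ell_i=h_i=\mathbf 1_{\theta_i>1/2}$.
3. Give each regular item the interval $(0,1)$. In each round, visit in increasing order the regular items that have not yet answered $0$ or $1$. At item $i$:
   - compute the probabilities of the answers $1,*,0$, given $Z$ and all earlier answers;
   - cut its interval, from left to right, into three pieces in these proportions;
   - record the answer whose piece contains $V_i$, and keep that piece as the new interval.
4. Set each regular $X_i$ to its final answer. Draw the remaining coordinates from their conditional law given $Z$ and all the answers.

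**Theorem 3.** *For a suitable fixed $R$, Algorithm 1 realizes $\nu$ with failure rate $\delta/2$, and*
$$\mathbf E|W|=O(\sqrt{\kappa K\Lambda}+K\Lambda+D),\qquad H(Z)=O((L\Lambda+D)\log n).$$

*Proof.* We first keep $R$ random.

*The output law.* By induction, given the history, the keys are independent and uniform on their current intervals. Each answer therefore has the correct conditional law. All timers are positive, so the process ends almost surely. Hence the seed, the answers, and the output have the same joint law as in the timer model. In particular, $X$ has law $\nu$ and is independent of $R$.

*Exceptional items.* An exceptional item outside $W_0$ has $T_i>1$. This forces $c_i(X_i)<1$, and so $X_i=\mathbf 1_{\theta_i>1/2}$. Step 2 decides it correctly.

*Regular items.* Let $\mathcal F_{it}$ be generated by $Z_0$, the set $W_0\setminus\{i\}$, and the answers of items other than $i$ that precede $i$'s turn in round $t$. Then $\sigma(Z_0)\subseteq\mathcal F_{it}\subseteq\mathcal G_{iu_t}$. Write $q_{it}=q_i(\mathcal F_{it})$.

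For each $i$ and $j$, Theorem 1 is nontrivial for only $O(\log n)$ rounds. By a union bound, outside an event of probability $O(n^3\log^2n\cdot e^{-\lambda})\le\delta/8$,
$$|q_{it}-\bar q_i|\le80\varepsilon(i)/\sqrt{u_t}\quad\text{for all regular }i\text{ and all }t.\tag{6}$$
We show that (6) implies success. Fix a regular item and drop its index. We use the fact that, given $X_i$, the timer $T_i$ is independent of $\mathcal F_{it}$.

In round $0$, let $b_0=\Pr(X_i=1\mid\mathcal F_{i0})$. The three pieces have lengths
$$b_0(1-c(1)),\qquad b_0c(1)+(1-b_0)c(0),\qquad(1-b_0)(1-c(0)).$$
The point $b_0$ thus lies at relative position $q_0$ in the middle piece. Define
$$\psi(q)=\frac{\theta q}{\theta q+(1-\theta)(1-q)},$$
so that $b_0=\psi(q_0)$ and $\pi=\psi(\bar q)$. By (6), $q_0\in[1/8,7/8]$. On this interval the denominator of $\psi$ is at least $1/8$, and $\psi'\le64v$. Hence $|b_0-\pi|\le5120\,v\varepsilon$. The middle piece has length $v/(\theta q_0+(1-\theta)(1-q_0))\le8v$.

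Suppose the item is still undecided in round $t\ge1$. Given the history, it has value $1$ with probability $q_t$, and its timer is independently uniform on $(0,u_{t-1})$. The three proportions are therefore $q_t/2$, $1/2$, and $(1-q_t)/2$. Let $b_t$ be the point at relative position $q_t$ in the new middle piece. It also has relative position $q_t$ in the previous middle piece, whose length is at most $8vu_{t-1}$. By (6),
$$|b_t-b_{t-1}|\le8vu_{t-1}|q_t-q_{t-1}|\le2560\,v\varepsilon\,2^{-t/2}.$$
Summing gives $|b_t-\pi|<12000\,v\varepsilon$, so $\ell_i\le b_t\le h_i$ in every round that the item reaches. An answer $1$ implies $V_i\le b_t\le h_i$, so the item was not rejected. An answer $0$ implies $V_i\ge b_t\ge\ell_i$, so it was not accepted.

*The costs.* We have $\mathbf E|W|\le\mathbf E|W_0|+24000\,\mathbf E\sum_{i\text{ regular}}v_i\varepsilon(i)$, which Theorem 2 bounds. By Markov's inequality, we can fix $R$ so that the failure probability, $\mathbf E|W|$, and $\mathbf E|W_0|$ are each at most four times their averages. This preserves the law of $X$ and the independence of the keys from the seed.

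Every random set $S\subseteq[n]$ satisfies $H(S)\le(\mathbf E|S|+1)\log(n+1)$. Thus $H(Z)\le2L+(\mathbf E|W_0|+1)\log(n+1)$, and Theorem 2 completes the proof. □

**Theorem 4.** *Every summary design with expected sample size $k$ is realized, with failure rate $\delta$, by a threshold scheme satisfying*
$$\mathbf E|W|=O(\sqrt{kK\Lambda}),\qquad H(Z)=O(L\Lambda\log n).$$
*In particular, one may always take $K=L$.*

*Proof.* If $k\le K\Lambda$, take $Z=X$ and $\ell_i=h_i=X_i$. The waiting list is empty, and $H(Z)\le(k+1)\log(n+1)=O(L\Lambda\log n)$.

Otherwise, draw $Y_0$ as in Lemma 1. Given $Y_0$, the two halves follow independent fiber designs. Run Algorithm 1 independently on each nonempty half, with reference probabilities $\theta(Y_0)$. The full seed consists of $Y_0$ and the seeds of these runs.

The sum of the two values of $D$ has mean at most $4L+2$. The sum of the two values of $\kappa$ has mean at most $2k+1/2=O(k)$. The bounds follow from Theorem 3 and Jensen's inequality, using $H(Y_0)\le2L$ and $L\le2K\Lambda\le2\sqrt{kK\Lambda}$. □

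## 4 Stratified Sampling

Let $S_1,\dots,S_m\subseteq[n]$ be arbitrary strata, with each item in at most $r\ge1$ of them. Take
$$A(x)=(|x\cap S_1|,\dots,|x\cap S_m|).$$
The summary designs for $A$ include the uniform distribution on the samples meeting any feasible exact quotas, or any feasible lower and upper quotas. With unequal weights, they include the extension of rejective sampling (Hájek, 1964) to overlapping strata.

**Theorem 5.** *Every such design with expected sample size $k$ is realized, with failure rate $\delta$, by a threshold scheme satisfying*
$$\mathbf E|W|=O\Big(\sqrt{mk\log(2r)\log(n/\delta)}\Big),\qquad H(Z)=O\big(m\log^2n\,\log(n/\delta)\big).$$

*Proof.* Take $L=m\log(n+1)$ and $K=\min\{L,m\log2r\}$. Then $L\le2K\Lambda$, and it remains to check (1) when $K=m\log 2r$.

A nonnegative integer variable with mean $t$ has entropy at most $\log(e(1+t))$. If $\mathbf E|S|\le s$, the means of the $m$ coordinates of $A(S)$ sum to at most $rs$. By subadditivity, concavity, and $\log(1+t)\le4t^{1/4}$,
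$$H(A(S))\le m\log\big(e(1+rs/m)\big)\le m\log(er)+4m^{3/4}s^{1/4}\le6K+6K^{3/4}s^{1/4}.$$
Now apply Theorem 4. □

For example, take any multigraph with $N$ vertices and polynomially many edges, and any attainable degree sequence with average $d$. A uniformly random subgraph with those degrees is sandwiched, with failure rate $1/N$, between two graphs whose edges are independent given the seed. Their expected difference is a fraction $O(\sqrt{\log N/d})$ of the subgraph's edges. Theorem 5 applies in the same way to hypergraphs, block designs, and binary tables with given margins.

Numerical attributes are covered by Theorem 4. For rerandomization (Morgan & Rubin, 2012) with a fixed group size and any criterion on the totals of $d$ integer covariates bounded in absolute value by $M\ge1$, we have $L=O(d\log(nM))$.

When the quotas are not exponentially unlikely on the scale of the sample size, most items can use the same two thresholds, as they do in ScaSRS.

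**Corollary 1.** *Let $p\in[\frac1{2n},\frac12]$ and $\eta\in(0,1)$. Let $\nu$ be Bernoulli sampling at rate $p$, conditioned on an event $A(X)=b$ of probability $e^{-D}$. One can couple $X\sim\nu$ with independent uniform keys and a random set $E$, independent of the keys, so that*
$$\frac{\mathbf E|E|}{n}=O\Big(\frac{L\Lambda+D}{\eta^2\,pn}\Big)$$
*and, with probability at least $1-\delta$,*
$$\{i\notin E:V_i<(1-\eta)p\}\ \subseteq\ X\setminus E\ \subseteq\ \{i:V_i\le(1+\eta)p\}.$$

*Proof.* Run Algorithm 1 with $\theta_i=v_i=p$ and with $R$ random. Here $\mathrm{KL}(\nu\|P_\theta)=D$. Let $j$ be the first level with $12000\,\varepsilon_j\le\eta/2$. If there is none, then $\eta=O(1/n)$ and we may take $E=[n]$.

Otherwise, let $E$ consist of the items that are not free at level $j$ and those with $|\pi_i-p|>\eta p/2$. Lemma 4 bounds the expected number of the former by $N_j/p=O((D+L\Lambda/\eta^2)/p)$. The latter satisfy $\mathrm{kl}(\pi_i\|p)=\Omega(\eta^2p)$, so (5) bounds their expected number. Every item outside $E$ has $\rho_0,\rho_1\in[1/2,3/2]$. It is therefore regular, and its thresholds lie in $[(1-\eta)p,(1+\eta)p]$. □

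## 5 Lower Bounds

We first show that a short seed does not allow a smaller waiting list. We use the following consequence of the moderate deviation estimates of Feller (1943).

**Lemma 5.** *(Feller, 1943) There are constants $c_1,C_1>0$ such that every sum $M$ of independent indicators, with variance $\tau^2$, satisfies $\Pr(M\ge\mathbf EM+x\tau)\ge c_1e^{-C_1x^2}$ for $1\le x\le c_1\tau$.*

**Theorem 6.** *There are constants $C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $s\ge C\log(m/\delta)$. Choose $s$ items uniformly from each of $m$ disjoint strata of size $2s$, so that $k=ms$ and $n=2k$. Every scheme for this design with failure rate $\delta$ and $H(Z)\le k/10$ has*
$$\mathbf E|W|=\Omega\big(\sqrt{mk\log(m/\delta)}\big).$$

*Proof.* We may assume that $\mathbf E|W|\le n/100$ and $\delta\le1/200$. Since $H(X)\ge k\log2$, we have $\sum_iH(X_i\mid Z)\ge n/4$. The guess $\mathbf 1_{\ell_i\ge1/2}$ for $X_i$ errs with probability at most
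$$\delta+\mathbf E\min(\ell_i,1-\ell_i)+\mathbf E(h_i-\ell_i).$$
By Fano's inequality and $H_2(0.06)<1/4$, the average error exceeds $0.06$. It follows that $\mathbf E\sum_i\ell_i(1-\ell_i)\ge0.02n$.

Let $M_a$ be the number of accepted items in stratum $a$, and let $\tau_a^2\le s/2$ be its variance given $Z$. Call the stratum *wide* if $\tau_a^2\ge s/50$. The expected fraction of wide strata is at least $0.04$. Hence, with probability at least $0.01$, the seed gives at least $m/50$ wide strata and a conditional failure rate of at most $100\delta$. Fix such a seed.

The events $M_a>s$ are independent, and each implies failure. Their probabilities therefore sum to at most $-\log(1-100\delta)\le200\delta$. So at least $m/100$ wide strata have $\Pr(M_a>s)\le20000\,\delta/m$. Apply Lemma 5 with $x^2=\log(m/\delta)/(2C_1)$. For suitable $C$ and $\delta_0$, each of these strata must satisfy $\mathbf EM_a\le s-x\tau_a$.

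On the other hand, the number of unrejected items in a stratum is at least $s$ with probability at least $1/2$, and its variance is at most $s/2$. By Chebyshev's inequality, its mean is at least $s-\sqrt s$. Each of the strata above thus contributes at least $x\tau_a-\sqrt s=\Omega(\sqrt{s\log(m/\delta)})$ to the expected waiting list. □

For bounded $r$, this matches Theorem 5 up to a constant factor when $k$ exceeds a large multiple of $m\Lambda^3$ and is at most a fixed power of $m/\delta$. Next, we show that the seed cannot be removed.

**Theorem 7.** *For all integers $g,d\ge1$, there are feasible exact quotas on $m=3gd$ strata of $n=g(2^{d+2}-3)$ items, with each item in at most three strata, with the following property. Every scheme for the uniform design with failure rate $1/100$ and $\mathbf E|W|\le n/100$ has*
$$H(Z)\ge\frac g3\ge\frac{m}{9\log_2n}.$$

*Proof.* A gadget consists of disjoint sets $Q_0,\dots,Q_d$, $B_0,\dots,B_{d-1}$, and $B'_0,\dots,B'_{d-1}$, where a set with subscript $t$ has $2^t$ items. For each $t<d$, give the strata $B_t\cup Q_t$ and $B'_t\cup Q_t$ quota $2^t$, and give $B_t\cup B'_t\cup Q_{t+1}$ quota $2^{t+1}$.

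By induction, the single item of $Q_0$ determines the gadget. Either exactly the $Q$-sets are selected, or exactly the other sets are. Take $g$ disjoint gadgets, so that the sample encodes $g$ independent fair bits.

Each accepted or rejected item votes for one value of its gadget's bit. When the scheme succeeds, all votes are correct. Fix the seed and a gadget. Let $\delta_Z$ be the conditional failure rate, and let $\omega$ be the average probability of waiting in the gadget. There are two items $i,i'$ that each wait with probability at most $2\omega$. We guess the bit to be the more likely vote of $i$.

If $\omega\le1/4$, item $i$ casts this vote with probability at least $1/4$. The two votes are independent, so $i'$ votes against the guess with probability at most $4\delta_Z$. A wrong guess requires that the scheme fail, that $i'$ wait, or that $i'$ vote against it. The guess therefore errs with probability at most $5\delta_Z+4\omega$. This bound is trivially true if $\omega>1/4$.

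Averaged over seeds and gadgets, the error is at most $0.09$. Fano's inequality gives $H(Z)\ge g(\log2-H_2(0.09))\ge g/3$. □

With $g=1$, only $O(\log n)$ strata are needed to force a linear waiting list on every seedless scheme.

## 6 Conclusion

After a seed of entropy nearly linear in $m$, every design defined by $m$ overlapping strata can be decided by independent keys, except for about $\sqrt{mk}$ items. Up to logarithmic factors, overlap costs nothing in the worst-case size of the waiting list, and the seed is as short as possible.

Two questions remain open here. Our example requiring a seed places some items in three strata, and we do not know whether a seed is ever needed when each item lies in at most two. It would also be useful to identify overlapping designs for which the thresholds and the final step can be computed with the time and memory of ScaSRS.
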